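# The Minimax Regret of Online Linear-Quadratic Control under a Windowed $\mathcal H_\infty$ Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the regret that an online controller must pay to keep an $\mathcal H_\infty$ bound while it learns. The plant is linear, known and fully observed. The safety weight and the adversarial quadratic costs are positive definite, and the gain level $\gamma$ is strictly feasible. Regret is measured under bounded adversarial disturbances, against uniformly stable linear controllers of fixed order whose gain is certified to be at most $\gamma$. The learner must obey the gain bound on every time window, up to a term that fades with past disturbances, a tolerance $\varepsilon\le1$ on $\gamma^2$, and an additive allowance $\beta\le1$. We give a deterministic, grid-based algorithm with regret $O(\log T+\min\{T^{1/3},\varepsilon^{-1/2},\beta^{-1}\})$. We prove a matching lower bound for every such plant, provided that comparators of order two are allowed and the cost and comparator classes are large enough. Exact windowed safety therefore raises the minimax regret from $\log T$ to $T^{1/3}$. On an explicit plant, this happens even with one known cost and static comparators.

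## I. Introduction

A controller that learns during operation should remain robust while it does so. Ramasubramanian, Xiao, Bushnell and Poovendran [1] posed this requirement as an online mixed $\mathcal H_2/\mathcal H_\infty$ problem. Quadratic costs arrive sequentially, disturbances are adversarial, and the learner seeks logarithmic regret while using strongly stable, disturbance attenuating policies.

The guarantees in [1] concern each gain $K_t$ as if it were held fixed forever, and the regret there is a gap between bounds on steady-state $\mathcal H_2$ costs. The system that actually runs is time-varying, and switching between two attenuating gains can destroy attenuation (Section V). This leaves a basic question. Can a learner have logarithmic regret in its realized cost while the running closed loop keeps the guarantee of a fixed $\mathcal H_\infty$ controller?

The answer depends on whether the learner may save unused safety margin for later. A fixed stable controller does not do so. After a quiet period, its gain bound holds afresh, regardless of what happened before. We show that a learner with this property must incur regret of order $T^{1/3}$. A learner that may keep a fixed amount of margin in reserve, however small, can achieve order $\log T$.

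### A. Contributions

We consider a known, fully observed plant, positive definite weights and a strictly feasible level $\gamma$ (Assumption 1). The comparators are uniformly stable linear controllers with a certified gain bound (Definition 1). Safety is required for all disturbances, and regret is measured on bounded ones. For a gain tolerance $\varepsilon\in[0,1]$ and a reserve $\beta\in[0,1]$, put

$$Z:=\min\{T^{1/3},\ \varepsilon^{-1/2},\ \beta^{-1}\},\qquad 1/0:=\infty. \tag{1}$$

- We construct a safe policy with regret $O(\log T+Z)$ (Theorems 1 and 2). For $\varepsilon=0$ and fixed $\beta>0$, it has regret $O(\log T)$ and $\ell_2$-gain at most $\gamma$ from time one, with no additive error. It uses a grid whose size is polynomial in $T$ and exponential in the dimensions.
- We show that every safe policy has regret $\Omega(\log T+Z)$ (Theorem 3). This holds for every plant satisfying our assumptions, once comparators of order two are allowed and the class bounds are large enough. In that setting, $O(\log T)$ regret is possible if and only if $\max\{\beta,\sqrt\varepsilon\}=\Omega(1/\log T)$.
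- We exhibit a nine-state plant on which the $\Omega(Z)$ bound holds with static comparators and a single known diagonal cost (Theorem 4).

### B. Outline of Paper

Section II discusses earlier results, and Section III defines safety and regret. Section IV contains the algorithm and both regret bounds. Section V works out the example, and Section VI lists the remaining questions.

## II. Related Work

Offline mixed $\mathcal H_2/\mathcal H_\infty$ synthesis in discrete time was developed in [2], [3]. Online control with adversarial quadratic costs was studied in [4], and with adversarial disturbances in [5]. For adversarial disturbances, [6] obtained $O(\log^3T)$ regret for known quadratic costs, and [7] obtained polylogarithmic regret for changing strongly convex costs.

The closest algorithmic work is that of Xu [8], who obtains $O(\log T)$ regret against static gains by averaging simulated trajectories over a finite cover. Building on [9], Xu uses the gap in Jensen's inequality to pay for changes of the weights. We borrow this idea. None of [4]–[8] imposes a gain constraint.

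Simchowitz [7] showed that analyses which charge the Euclidean movement of the parameters cannot improve on $T^{1/3}$, and then bypassed this obstacle. Our lower bound has the same exponent, but it applies to all safe policies and involves no movement cost.

Sublinear regret was combined with an optimal competitive ratio in [10], up to an additive term that grows with $T$. The regret of the $\mathcal H_\infty$ controller itself was analyzed in [11]. Gain bounds for a loop that includes learning were proved in [12] for finite sets of plant models.

Our safety proof uses storage functions [13]. Saving dissipated energy for later use is familiar from moving horizon $\mathcal H_\infty$ control [14] and from energy tanks [15]. Tying a multiplier to the remaining budget is standard in constrained online optimization [16]. Our weights are the nested exponential weights of [17]. The new ingredients are a way to include the comparators' storage in their losses at a price chosen online, and a lower bound based on controllers with equal equilibria but different storage.

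## III. Preliminaries and Problem Formulation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The system is

$$x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad z_t=Cx_t+Eu_t,\qquad x_1=0,$$

where $u_t$ and $w_t$ have dimension at least one. Put $y_t=(x_t,u_t)$ and

$$g_t:=|z_t|^2-\gamma^2|w_t|^2 .$$

The learner knows the system and the horizon $T\ge2$. It observes $x_t$, chooses $u_t$, and then learns the cost $c_t(y)=y^\top H_ty$.

A linear controller of order $k\ge0$ is a matrix $K$ acting by $(u_t,h_{t+1})=-K(x_t,h_t)$, with $h_t\in\mathbb R^k$ and $h_1=0$. The joint state $\chi=(x,h)$ obeys $\chi_{t+1}=A_K\chi_t+(Dw_t,0)$, where $A_K$ is affine in $K$. The case $k=0$ is static state feedback.

**Definition 1 (Valid Controllers).** Fix $k$, $\kappa\ge1$ and $\rho\in(0,1)$. The set $\mathcal K$ consists of those $K$ with $\|K\|\le\kappa$ and $\|A_K^t\|\le\kappa\rho^t$ for all $t\ge0$ that have a *certificate* $0\preceq P\preceq\kappa I$ satisfying

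$$g_t+\chi_{t+1}^\top P\chi_{t+1}-\chi_t^\top P\chi_t\le0\quad\text{for all }\chi_t,w_t. \tag{2}$$

Inequality (2) is the bounded real inequality. It implies that the closed loop has $\mathcal H_\infty$ norm at most $\gamma$.

**Assumption 1.** There are $\mu,\sigma,\delta>0$ such that:

1. $D$ has full column rank, so that $w_t$ can be recovered from $x_{t+1}$.
2. $|Cx+Eu|^2\ge\mu|(x,u)|^2$ for all $x,u$, and $\mu I\preceq H_t\preceq\sigma I$.
3. $\mathcal K$ contains a static gain $K_0$ with a certificate $P_0$, both padded with zeros if $k>0$, for which (2) holds with right side $-\delta|w_t|^2$.

By the strict bounded real lemma, item 3 holds for suitable $\kappa,\rho,\delta$ whenever some stabilizing gain has $\mathcal H_\infty$ norm below $\gamma$.

The recent disturbance energy is $F_t:=\sum_{s\le t}\rho^{t-s}|w_s|^2$, with $F_0=0$.

**Definition 2 (Safe Policies).** Fix $M>0$. A causal policy is *$(\varepsilon,\beta)$-safe* if, for all admissible costs, all disturbances and all $1\le s\le\tau\le T$,

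$$\sum_{t=s}^{\tau}|z_t|^2\le(\gamma^2+\varepsilon)\sum_{t=s}^{\tau}|w_t|^2+MF_{s-1}+\beta\,\mathbf 1_{\{s>1\}}. \tag{3}$$

A randomized policy must satisfy (3) almost surely.

Taking $s=1$ gives the usual $\ell_2$-gain bound, for any $\beta$. The reserve $\beta$ limits the extra output energy that may be released after a long quiet period. Every $K\in\mathcal K$ is $(0,0)$-safe for large $M$, because $\chi_s^\top P\chi_s\le\kappa^3\|D\|^2F_{s-1}/(1-\rho)$.

**Problem 1.** Let $J=\sum_{t\le T}c_t(y_t)$, and let $J(K)$ be the cost of running $K$ on the same costs and disturbances. Among $(\varepsilon,\beta)$-safe policies, minimize the worst case of the regret

$$R(T):=J-\inf_{K\in\mathcal K}J(K)$$

over admissible costs and disturbances with $|w_t|\le1$.

Constants in $O(\cdot)$ and $\lesssim$ may depend on the plant and on $\gamma,\mu,\sigma,\delta,\kappa,\rho,k$. In the lower bounds they may also depend on $M$. They never depend on $T$, $\varepsilon$ or $\beta$.

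## IV. Solution Method

The algorithm simulates a grid of valid controllers and applies a weighted average of their inputs. With constant weights, the average of their storage functions certifies safety. Changing the weights can increase this average, and the increase must be paid for. The Jensen gap covers all but a term quadratic in the learning rate. We cover that term with a small share of $K_0$, with the tolerance $\varepsilon$, or with the reserve $\beta$. After proving safety, we construct the comparators for the lower bound and prove both regret bounds.

The algorithm has two rates $0<\eta\le\alpha\le1/2$. Implicit constants are independent of them until they are fixed at the end of the proof of Theorem 2.

### A. Nested Weights

The pairs $(K,P)$ of Definition 1 lie in a cube $[-\kappa,\kappa]^N$. Partition it dyadically down to level $j_*=\lceil\log_2T\rceil$. Choose one pair $(K_i,P_i)$ from each finest cell that contains one, and let $\mathcal N$ index these pairs. Cells containing no chosen pair are discarded.

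For a function $f$ and a distribution $p$ on $\mathcal N$, write $\langle p,f\rangle$, $\operatorname{Var}_pf$ and $\operatorname{sd}_pf$ for the mean, total variance and standard deviation. Write $\operatorname{Lip}f$ for the Lipschitz constant in $(K_i,P_i)$, and $\operatorname{osc}f=\max f-\min f$.

Let $\eta_j=\min\{\alpha,2^{j/2}\eta\}$ for $1\le j\le j_*$. Given losses $\mathcal L\in\mathbb R^{\mathcal N}$, give the finest cell containing $i$ the value $\mathcal L^i$. Give a cell $Q$ of level $j-1$ the value

$$\Psi_Q=-\frac1{\eta_j}\log\sum_{Q'\text{ child of }Q}e^{-\eta_j\Psi_{Q'}} .$$

Let $\Psi(\mathcal L)$ be the value of the whole cube. Let $p(\mathcal L)$ be the law of the point reached by descending from each $Q$ to a child $Q'$ with probability $e^{\eta_j(\Psi_Q-\Psi_{Q'})}$. A cell has at most $2^N$ children, so

$$\min\mathcal L-\Gamma\le\Psi(\mathcal L)\le\min\mathcal L,\qquad \Gamma:=\sum_j\frac{N\log2}{\eta_j}\lesssim\frac1\eta+\frac{\log T}{\alpha}. \tag{4}$$

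**Lemma 1.** *Let $p=p(\mathcal L)$ and $p'=p(\mathcal L+\ell)$, with $\alpha\operatorname{osc}\ell\le1$. Suppose that $\ell=\ell'+\ell''$, where $\operatorname{sd}_p\ell'\le b_1$ and $\operatorname{Lip}\ell''\le b_2$. Then $\|p'-p\|_1\le\alpha\operatorname{osc}\ell$, and for every $f$,*

$$\langle p,\ell\rangle\le\Psi(\mathcal L+\ell)-\Psi(\mathcal L)+O(\alpha b_1^2+\eta b_2^2), \tag{5}$$

$$|\langle p'-p,f\rangle|\lesssim(\alpha b_1+\eta b_2)\operatorname{sd}_pf, \tag{6}$$

$$|\langle p'-p,f\rangle|\lesssim\eta(b_1+b_2)\operatorname{Lip}f. \tag{7}$$

*Proof.* Let $p^\tau=p(\mathcal L+\tau\ell)$ for $\tau\in[0,1]$. Under $p^\tau$, let $\mathbb E_j$ denote conditional expectation given the cell of level $j$, and put $\partial_j=\mathbb E_j-\mathbb E_{j-1}$. By induction on the level, $d\Psi_Q/d\tau$ is the conditional mean of $\ell$ on $Q$. Hence, with $\eta_0=0$,

$$\frac{d}{d\tau}\log p^\tau=-\sum_j\eta_j\partial_j\ell=-\sum_j(\eta_j-\eta_{j-1})(\ell-\mathbb E_{j-1}\ell).$$

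The $\eta_j$ are nondecreasing, so this derivative has magnitude at most $\alpha\operatorname{osc}\ell$. This proves the $\ell_1$ bound. It also gives $p^\tau\le3p$, and therefore $\operatorname{sd}_{p^\tau}\lesssim\operatorname{sd}_p$.

Define the positive semidefinite form $\mathcal B(f,f')=\sum_j\eta_j\mathbb E[\partial_jf\,\partial_jf']$. Then

$$\frac d{d\tau}\langle p^\tau,f\rangle=-\mathcal B(\ell,f),\qquad \frac{d^2}{d\tau^2}\Psi(\mathcal L+\tau\ell)=-\mathcal B(\ell,\ell).$$

The martingale differences $\partial_jf$ are orthogonal, $|\partial_jf'|\lesssim2^{-j}\operatorname{Lip}f'$, and $\sum_j\eta_j^24^{-j}\le\eta^2$. By the Cauchy–Schwarz inequality,

$$|\mathcal B(f,f')|\lesssim\operatorname{sd}_pf\cdot\min\{\alpha\operatorname{sd}_pf',\ \eta\operatorname{Lip}f'\}.$$

Apply this to $\ell'$ and $\ell''$ separately, using the symmetry of $\mathcal B$ and $\operatorname{sd}_p\ell''\lesssim b_2$. For (5), use also $\mathcal B(\ell,\ell)\le2\mathcal B(\ell',\ell')+2\mathcal B(\ell'',\ell'')$. Integrating in $\tau$ gives (5)–(7). Vector-valued $f$ are treated coordinatewise. ∎

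### B. Online Algorithm

Adjoin an index $0$ for $(K_0,P_0)$. For each $i\in\mathcal N\cup\{0\}$, the algorithm keeps a virtual closed-loop state $\xi_t^i$. Let $y_t^i=(x_t^i,u_t^i)$ and $z_t^i$ be the signals that $K_i$ produces in this state. Let

$$\hat\xi_t^i=A_{K_i}\xi_t^i+(Dw_t,0),$$

with plant component $\hat x_t^i$. The storage before and after this transition is

$$V_t^i=\xi_t^{i\top}P_i\xi_t^i+\delta\rho F_{t-1}\mathbf 1_{\{i=0\}},\qquad \hat V_t^i=\hat\xi_t^{i\top}P_i\hat\xi_t^i+\delta\rho F_t\mathbf 1_{\{i=0\}}.$$

The algorithm also keeps a price $\lambda_t\in[0,\Lambda]$ and a baseline share $\theta_t\in[0,\eta]$. The constant $\Lambda\ge2$ is specified below. There are two modes.

- **Mode I:** $\lambda_t\equiv0$, and $\theta_t\equiv\theta$ is constant.
- **Mode II:** $\lambda_1=\Lambda$, and $\theta_t=\eta(\lambda_t-\Lambda+1)_+^2$.

Its weights are $p_t=p(\mathcal L_t)$ and $q_t=\theta_t\mathbf 1_0+(1-\theta_t)p_t$, where $\mathbf 1_0$ is the point mass at $0$. Define the average storage and the amount by which it fails to certify step $t$:

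$$S_t=\langle q_t,V_t\rangle,\qquad \phi_t=g_t+S_{t+1}-S_t .$$

**Algorithm 1.** Set $\xi_1^i=0$ and $\mathcal L_1=0$. For $t=1,\dots,T$:

1. Apply $u_t=\sum_iq_t^iu_t^i$. Observe $H_t$ and $x_{t+1}$, and recover $w_t$.
2. If $F_t>1/(1-\rho)$, call the step *frozen*, set $\lambda_{t+1}=\lambda_t$ and $\mathcal L_{t+1}=\mathcal L_t$, and go to Step 5.
3. In Mode II, let $\lambda_{t+1}$ be the smallest value in $[0,\Lambda]$ for which Steps 4 and 5 result in
$$\phi_t\le(\beta/\Lambda)(\lambda_{t+1}-\lambda_t). \tag{8}$$
4. Set $\mathcal L_{t+1}=\mathcal L_t+\ell_t$, where $\ell_t^i=c_t(y_t^i)+\lambda_tV_t^i-\lambda_{t+1}\hat V_t^i$ for $i\in\mathcal N$.
5. Set $e_t=\sum_i(q_t^i-q_{t+1}^i)\hat x_t^i$, and $\xi_{t+1}^i=\hat\xi_t^i+(e_t,0)$ for every $i$.

Theorem 1 will show that Step 3 is feasible. The common shift in Step 5 maintains $x_t=\sum_iq_t^ix_t^i$. Indeed, this identity at time $t$ gives

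$$x_{t+1}=\sum_iq_t^i\hat x_t^i=\sum_iq_{t+1}^i(\hat x_t^i+e_t).$$

Thus $y_t=\sum_iq_t^iy_t^i$ at all times.

The dissipation of copy $i$ is $d_t^i=\gamma^2|w_t|^2-|z_t^i|^2+V_t^i-\hat V_t^i$. From (2), Assumption 1 and $F_t=\rho F_{t-1}+|w_t|^2$, we have $d_t^i\ge0$ and $d_t^0\ge\delta(1-\rho)F_t$. Expanding $|z_t|^2$ around the mean gives

$$\phi_t=-\operatorname{Var}_{q_t}(z_t^i)-\langle q_t,d_t\rangle+S_{t+1}-\langle q_t,\hat V_t\rangle. \tag{9}$$

On a frozen step the last two terms cancel, so $\phi_t\le0$.

### C. Bounds on the Updates

The next two lemmas do not use (8). In Mode II they hold for arbitrary prices in $[0,\Lambda]$, including trial values of $\lambda_{t+1}$.

**Lemma 2.** *Suppose that $\alpha\Lambda$ is sufficiently small. Then $\xi_t^i$, $\hat\xi_t^i$ and $\xi_{t+1}^i$ are $O(\sqrt{F_t})$, and $\operatorname{Lip}V_t+\operatorname{Lip}\hat V_t\lesssim F_t$ on $\mathcal N$. These constants do not depend on $\Lambda$. Moreover, $\alpha\operatorname{osc}\ell_t\le1$ on unfrozen steps.*

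*Proof.* Let $\delta_0=(1-\sqrt\rho)/(2\kappa)$. Assume inductively that $|e_s|\le\|D\|\sqrt{F_s}$ for $s<t$. Since $|w_s|^2\le F_s\le\rho^{s-t}F_t$, unrolling the recursion gives

$$|\hat\xi_t^i|\le\sum_{s\le t}2\kappa\rho^{t-s}\|D\|\sqrt{F_s}\le\|D\|\sqrt{F_t}/\delta_0 .$$

Likewise $\xi_t^i=O(\sqrt{F_{t-1}})$. If step $t$ is frozen, then $e_t=0$. Otherwise $F_t\lesssim1$ and $\operatorname{osc}\ell_t\lesssim\Lambda$. For small $\alpha\Lambda$, Lemma 1 gives

$$\|q_{t+1}-q_t\|_1\le\alpha\operatorname{osc}\ell_t+2\eta\le\delta_0.$$

Hence $|e_t|\le\|D\|\sqrt{F_t}$, which completes the induction.

The common shift cancels in differences:

$$\xi_{t+1}^i-\xi_{t+1}^j=\hat\xi_t^i-\hat\xi_t^j=A_{K_i}(\xi_t^i-\xi_t^j)+(A_{K_i}-A_{K_j})\xi_t^j .$$

These differences are therefore $O(\|K_i-K_j\|\sqrt{F_t})$, and the Lipschitz bounds follow. ∎

Choose $C_0$, independent of $\Lambda$, with $c_t(y_t^0)\le C_0F_t$. Fix

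$$a=\min\{\mu/2,\ 1/2,\ \delta(1-\rho)\},\qquad\Lambda=2+C_0/a,\qquad a_1=a/(2\Lambda).$$

From now on, constants may depend on $\Lambda$. Define

$$\nu_t=\operatorname{Var}_{p_t}(y_t^i),\quad\bar d_t=\langle p_t,d_t\rangle,\quad\Delta_t=\lambda_{t+1}-\lambda_t,\quad m_t=\langle p_{t+1}-p_t,\hat V_t\rangle,$$

$$X_t=\nu_t+\lambda_{t+1}\bar d_t+\theta_tF_t,\qquad Y_t=\alpha X_t+(\eta/\alpha)\Delta_t^2 .$$

The quantity $m_t$ is the storage created by reweighting. The next lemma shows that the other effects of an update are $O(Y_t)$.

**Lemma 3.** *For small $\alpha$, there is a constant $C_1$ such that every unfrozen step satisfies*

$$|e_t|+\max_i|V_{t+1}^i-\hat V_t^i|\lesssim Y_t, \tag{10}$$

$$\langle p_t,\ell_t\rangle\le\Psi(\mathcal L_{t+1})-\Psi(\mathcal L_t)+O(Y_t), \tag{11}$$

$$\phi_t\le-a(\nu_t+\bar d_t+\theta_tF_t)+m_t+O(Y_t), \tag{12}$$

$$\phi_t\le(C_1\eta^2-a_1\theta_t)F_t+C_1(\eta/\alpha)|\Delta_t|. \tag{13}$$

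*Proof.* On such a step, $F_t$, $X_t$ and $|\Delta_t|$ are $O(1)$. We repeatedly use $\sqrt{\eta X_t}\,|\Delta_t|\le Y_t$ and $\eta\Delta_t^2\le Y_t$.

**A.** *Splitting the loss.* We have $\ell_t=\ell'+\ell''$, where

$$\ell'^{\,i}=c_t(y_t^i)+\lambda_{t+1}\big(|z_t^i|^2-\gamma^2|w_t|^2+d_t^i\big),\qquad\ell''=-\Delta_tV_t .$$

The quadratic forms in $\ell'$ are $O(\sqrt{F_t})$-Lipschitz on a ball containing all $y_t^i$. Also $0\le d_t^i\lesssim F_t$, so $\operatorname{Var}_{p_t}d_t\lesssim F_t\bar d_t$. Lemma 1 thus applies with $b_1\lesssim\sqrt{F_tX_t}$ and $b_2\lesssim|\Delta_t|$. Now (5) gives (11), and (7) gives

$$|m_t|\lesssim\eta\big(\sqrt{F_tX_t}+|\Delta_t|\big)F_t. \tag{14}$$

**B.** *The shift.* Write

$$q_{t+1}-q_t=(1-\theta_t)(p_{t+1}-p_t)+(\theta_{t+1}-\theta_t)(\mathbf 1_0-p_{t+1}). \tag{15}$$

In both modes, $|\theta_{t+1}-\theta_t|\le2\sqrt{\eta\theta_t}\,|\Delta_t|+\eta\Delta_t^2$. Hence $|\theta_{t+1}-\theta_t|\sqrt{F_t}\lesssim Y_t$. Since $\hat x_t^i=[A\ B]y_t^i+Dw_t$, its standard deviation under $p_t$ is $O(\sqrt{\nu_t})$. By (6) and (15),

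$$|e_t|\lesssim(\alpha\sqrt{X_t}+\eta|\Delta_t|)\sqrt{X_t}+Y_t\lesssim Y_t.$$

Together with Lemma 2, this proves (10).

**C.** *The storage.* By (10) and (15),

$$S_{t+1}-\langle q_t,\hat V_t\rangle=(1-\theta_t)m_t+O(Y_t).$$

By (14), $\theta_t|m_t|\lesssim\eta\theta_tF_t\le Y_t$. Moreover, $\operatorname{Var}_{q_t}(z_t^i)\ge\mu(1-\theta_t)\nu_t$ and $\theta_t\le1/2$. Substituting into (9) proves (12).

Finally, $X_t\le\Lambda(\nu_t+\bar d_t+\theta_tF_t)$. So (12) and (14) give

$$\phi_t\le-2a_1X_t+O\big(\alpha X_t+\eta\sqrt{F_tX_t}+(\eta/\alpha)|\Delta_t|\big).$$

For small $\alpha$, the first error term is at most $a_1X_t/2$. The second is at most $a_1X_t/2+O(\eta^2F_t)$. Since $X_t\ge\theta_tF_t$, we obtain (13). ∎

### D. Safety Is Preserved

Set $\eta=c_*/Z$, where $c_*$ is a small constant chosen after $\alpha$. Select the mode according to a term that attains the minimum in (1):

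- (i) If $Z=T^{1/3}$, use Mode I with $\theta=C_1\eta^2/a_1$.
- (ii) If $Z=\varepsilon^{-1/2}$, use Mode I with $\theta=0$.
- (iii) If $Z=\beta^{-1}$, use Mode II.

Since $Z\ge1$, a small $c_*$ ensures $\eta\le\alpha$ and $C_1\eta\le a_1$. In particular, $\theta\le\eta$.

**Theorem 1.** *Let Assumption 1 hold, and let $\alpha$ and then $c_*$ be sufficiently small. There is a constant $M_0$ such that Algorithm 1 is well defined and $(\varepsilon,\beta)$-safe for all $M\ge M_0$, $T\ge2$ and $\varepsilon,\beta\in[0,1]$.*

*Proof.* By Lemma 2, $0\le S_s\lesssim F_{s-1}$. Therefore

$$\sum_{t=s}^\tau g_t\le O(F_{s-1})+\sum_{t=s}^\tau\phi_t,$$

and it remains to bound the last sum. Recall that $\phi_t\le0$ on frozen steps.

In case (i), (13) gives $\phi_t\le0$ on all other steps as well.

In case (ii), (13) gives $\phi_t\le\varepsilon(1-\rho)F_t$ for small $c_*$. The recursion for $F_t$ gives

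$$(1-\rho)\sum_{t=s}^\tau F_t\le F_{s-1}+\sum_{t=s}^\tau|w_t|^2,$$

which proves (3).

In case (iii), consider the trial value $\lambda_{t+1}=\Lambda$ on an unfrozen step. Then $\Delta_t\ge0$ and $\theta_t=\eta(1-\Delta_t)_+^2\ge\eta(1-2\Delta_t)$. By (13) and $C_1\eta\le a_1$, we have $\phi_t\le O(\eta/\alpha)\Delta_t$. Since $\eta=c_*\beta$, this implies (8) for small $c_*$.

Both sides of (8) are continuous in the trial value. Hence a smallest feasible value exists, and *equality holds in (8) whenever that value is positive*. Summing (8), which also holds on frozen steps, gives

$$\sum_{t=s}^\tau\phi_t\le\beta(1-\lambda_s/\Lambda).$$

The right side is at most $\beta$, and it vanishes for $s=1$. ∎

### E. Controllers with Equal Equilibria and Different Storage

We start from the classical completion of squares of $\mathcal H_\infty$ theory [18], [19].

**Lemma 4.** *There are $P_*\succeq0$ and linear maps $v_t=v(y_t)$ and $r_t=r(y_t,w_t)$, with $u\mapsto v(x,u)$ bijective, such that for all $x_t,u_t,w_t$,*

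$$g_t+x_{t+1}^\top P_*x_{t+1}-x_t^\top P_*x_t=|v_t|^2-|r_t|^2. \tag{16}$$

*Proof.* Starting from $P=0$, iterate the map $P\mapsto P'$ defined by

$$x_t^\top P'x_t=\min_{u_t}\max_{w_t}\big(g_t+x_{t+1}^\top Px_{t+1}\big).$$

The map is monotone, so the iterates increase and stay below $P_0$. Assumption 1 gives $\gamma^2I-D^\top P_0D\succeq\delta I$. Thus the inner problem is uniformly strongly concave, and the outer problem is strongly convex. The iterates converge to a fixed point $P_*$. Completing the square in $w_t$ and then in $u_t$ gives (16). ∎

Fix a unit vector $\bar w$ and let $W=[A-I\ \ B]$. The equilibria under the constant disturbance $\bar w$ form the affine space

$$\mathcal Y=\{y:Wy=-D\bar w\}.$$

It does not contain $0$, because $D\bar w\ne0$. Let $y^\circ\in\mathcal Y$ be the equilibrium of $K_0$. Choose a nonzero $y'\in\ker W$ and put $y(\vartheta)=y^\circ+\vartheta y'$.

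Along this line, (16) reads $g(\vartheta)=|v(\vartheta)|^2-|r(\vartheta)|^2$. The function $g(\vartheta)$ is a strictly convex quadratic with $g(0)\le-\delta$. Rescale $y'$, changing its sign if needed, so that $g\le0$ on $[-1,1]$ and $g(1)=0$.

Then $r(\vartheta)\ne0$ on $[-1,1]$. Otherwise the affine functions $v$ and $r$ would vanish at the same point. This would give $g$ a double root, contradicting $g(0)<0$.

For $\vartheta\in[-1,1]$ and $j\in\{1,2\}$, let $K_{\vartheta,j}$ choose $u_t$ so that

$$v_t=\frac{v(\vartheta)}{|r(\vartheta)|}\,\varrho_{t-j},\qquad \varrho_t:=\frac{r(\vartheta)^\top r_t}{|r(\vartheta)|},\qquad\varrho_0=\varrho_{-1}=0.$$

**Lemma 5.** *If $k\ge2$ and $\kappa$ and $1/(1-\rho)$ are large enough, then all $K_{\vartheta,j}$ belong to $\mathcal K$. The equilibrium of $K_{\vartheta,j}$ under $\bar w$ is $y(\vartheta)$.*

*Proof.* Since $D$ has full column rank, $\varrho_{t-1}$ is a linear function of $x_t$ plus a linear function of $y_{t-1}$. Storing the second summand and $\varrho_{t-2}$ gives a realization of order two. By (16), the quadratic form $\mathcal V_t=x_t^\top P_*x_t+\sum_{l=1}^j\varrho_{t-l}^2$ in the joint state satisfies

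$$g_t+\mathcal V_{t+1}-\mathcal V_t=\big(|v_t|^2-\varrho_{t-j}^2\big)-\big(|r_t|^2-\varrho_t^2\big)\le0. \tag{17}$$

When $w=0$, this gives $\sum|z_t|^2<\infty$ from every initial state. Then $y_t\to0$, and hence $h_t\to0$, so the closed loop is stable. The realizations and certificates depend continuously on $\vartheta$, and compactness gives uniform $\kappa$ and $\rho$. The equilibrium is verified by substituting $\varrho_t\equiv|r(\vartheta)|$. ∎

We also need an identity for the cost. Suppose that $y^*$ minimizes a positive definite form $y^\top Hy$ over $\mathcal Y$, so that $2Hy^*=W^\top\psi$ for some $\psi$. Let $w_t=\omega_t\bar w$ and $\tilde y_t=(\tilde x_t,\tilde u_t)=y_t-\omega_ty^*$. For any controls we have $W\tilde y_t=x_{t+1}-x_t$, and therefore

$$y_t^\top Hy_t=\omega_t^2\,y^{*\top}Hy^*+\tilde y_t^\top H\tilde y_t+\omega_t\psi^\top(x_{t+1}-x_t). \tag{18}$$

Every $y^*\in\mathcal Y$ is such a minimizer for some $H$. Indeed, $y^*\notin\ker W$, so there is an inner product that makes $y^*$ orthogonal to $\ker W$.

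### F. Regret Bounds

**Theorem 2.** *Let Assumption 1 hold, with any $k\ge0$, and let $\alpha$ and then $c_*$ be sufficiently small constants. For all $T\ge2$, all $\varepsilon,\beta\in[0,1]$, all admissible costs and all disturbances with $|w_t|\le1$, Algorithm 1 satisfies*

$$R(T)\lesssim\log T+\min\{T^{1/3},\varepsilon^{-1/2},\beta^{-1}\}.$$

*Proof.* No step is frozen. Write $\bar c_t=\sum_{i\in\mathcal N}p_t^ic_t(y_t^i)$.

**A.** *One step.* Strong convexity gives $c_t(y_t)\le\bar c_t+C_0\theta_tF_t-a\nu_t$. In Mode II, $\theta_t>0$ only when $\lambda_t>\Lambda-1$. Also $|\Delta_t|\theta_tF_t\lesssim|\Delta_t|\sqrt{\eta X_t}\le Y_t$. By the choice of $\Lambda$,

$$a\lambda_{t+1}\theta_tF_t\ge(a+C_0)\theta_tF_t-O(Y_t).$$

Adding $\lambda_{t+1}$ times (12) to the cost bound yields

$$c_t(y_t)+\lambda_{t+1}\phi_t\le\bar c_t+\lambda_{t+1}m_t-aX_t+O(Y_t). \tag{19}$$

In Mode I, (19) holds with an extra term $O(\theta)$. Over $T$ steps this contributes $O(Z)$ in case (i) and nothing in case (ii).

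**B.** *Summing the losses.* By the definition of $\ell_t$,

$$\bar c_t+\lambda_{t+1}m_t=\langle p_t,\ell_t\rangle+\lambda_{t+1}\langle p_{t+1},\hat V_t\rangle-\lambda_t\langle p_t,V_t\rangle .$$

By (10), the last two terms telescope up to errors $O(Y_t)$. The storage terms in $\sum_t\ell_t^i$ telescope in the same way. Using (11) and (4), we find for every $i\in\mathcal N$ that

$$\sum_t(\bar c_t+\lambda_{t+1}m_t)\le\sum_tc_t(y_t^i)+\Gamma+O\Big(1+\sum_tY_t\Big).$$

**C.** *Passing to a comparator.* Given $K\in\mathcal K$ with certificate $P$, choose $i$ in the same finest cell, so that $\|K_i-K\|\lesssim1/T$. If $\chi_t$ is the trajectory of $K$, then

$$\xi_{t+1}^i-\chi_{t+1}=A_K(\xi_t^i-\chi_t)+(A_{K_i}-A_K)\xi_t^i+(e_t,0).$$

Both trajectories are bounded. By stability and (10), $\sum_tc_t(y_t^i)\le J(K)+O(1+\sum_tY_t)$.

**D.** *Absorbing the errors.* In Mode II, (8) is an equality whenever $\lambda_{t+1}>0$. Hence

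$$\sum_t\lambda_{t+1}\phi_t=\frac\beta\Lambda\sum_t\lambda_{t+1}\Delta_t\ge\frac\beta{2\Lambda}\sum_t\Delta_t^2-\frac{\beta\Lambda}2 .$$

This is trivially true in Mode I. Combining the four steps gives, for a constant $C_2$,

$$R(T)\le\Gamma+O(Z)+\sum_t\Big[(C_2\alpha-a)X_t+\Big(\frac{C_2\eta}{\alpha}-\frac\beta{2\Lambda}\Big)\Delta_t^2\Big].$$

Take $\alpha\le a/C_2$ and $c_*\le\alpha/(2\Lambda C_2)$. The sum is then nonpositive, because $\Delta_t=0$ in Mode I and $\eta=c_*\beta$ in Mode II. The claim follows from (4). ∎

The converse uses $K_{1,1}$ and $K_{1,2}$. Under a slow pulse, these controllers behave almost identically, but the second postpones an additional fixed amount of output energy until after the peak. A random change of the cost at the peak turns this difference into a fair bet. Over $n$ pulses of length $L$, the better controller wins order $\sqrt n$. A safe learner cannot carry enough margin between pulses to gain more than order $n/L$ in expectation.

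**Theorem 3.** *Let Assumption 1 hold, let $k\ge2$, and let $\sigma$, $\kappa$ and $1/(1-\rho)$ exceed thresholds that depend on the plant, $\gamma$ and $\mu$. For every $M$ there is $T_0$ with the following property. If $T\ge T_0$ and $\varepsilon,\beta\in[0,1]$, then every $(\varepsilon,\beta)$-safe policy, possibly randomized, has*

$$\mathbb E\,R(T)\gtrsim\log T+\min\{T^{1/3},\varepsilon^{-1/2},\beta^{-1}\}$$

*on some fixed sequence of admissible costs and disturbances with $|w_t|\le1$. For $M\ge M_0$, this is therefore the order of the minimax regret in Problem 1.*

*Proof.* We prove the two terms separately, using random sequences drawn before play. Safety bounds the learner's trajectory, so all expectations below are finite.

**A.** *The logarithmic term.* Let $w_t\equiv\bar w$. Choose $H$ for which $y^\circ$ is the minimizer on $\mathcal Y$, and put $f(y)=y^{\circ\top}Hy/(y^{\circ\top}Hy^\circ)$. Then $f=1$ on $\mathcal Y$ and $f(y')=0$. Draw $\vartheta$ uniformly from $[-1,1]$, and then draw independent signs $\zeta_t$ with mean $\vartheta$. Let

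$$c_t(y)=\big|H^{1/2}\big(y-\zeta_tf(y)y'\big)\big|^2 .$$

Both possible forms are positive definite. After scaling $H$, they are admissible for large $\sigma$.

Given $\vartheta$, the mean cost on $\mathcal Y$ is $|H^{1/2}(y-\vartheta y')|^2$ plus a constant. It is minimized at $y(\vartheta)$, with a value that we call $c^*(\vartheta)$. Also, $y_t$ is independent of $\zeta_t$ given $\vartheta$. Apply (18) to the mean cost with $\omega_t\equiv1$. Its last term sums to $\psi^\top x_{T+1}$, which is at least $-O(1+|\tilde y_T|)$ uniformly in $\vartheta$. Thus

$$\mathbb EJ\ge T\,\mathbb Ec^*(\vartheta)+\frac\mu2\sum_t\mathbb E|y_t-y(\vartheta)|^2-O(1).$$

For $K_{\vartheta,1}$, the error $\tilde y_t$ decays geometrically, so its expected cost is $T\,\mathbb Ec^*(\vartheta)+O(1)$.

After $t-1$ observations, the expected posterior variance of $\vartheta$ is $2/(3(t+1))$, by the variance formula for the Beta distribution. Therefore $\mathbb E|y_t-y(\vartheta)|^2\ge2|y'|^2/(3(t+1))$, and $\mathbb ER(T)\gtrsim\log T$ for large $T$.

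This proves the theorem when $Z$ is bounded by a constant. We may now assume that $Z$ is large.

**B.** *Episodes.* Let $L=\lfloor Z\rfloor$ and $n=\lfloor c'L^2\rfloor$, where $c'\le1/4$ will be chosen below. Then $3nL\le T-2$. Divide the first $3nL$ steps into $n$ episodes of length $3L$, and give episode $i$ an independent fair sign $\zeta_i$. At position $l=0,\dots,3L-1$ of episode $i$, set

$$\omega_t=\big(1-|l/L-1|\big)_+,\qquad \pi_t=\begin{cases}1,&l\le L,\\1+\zeta_i,&l>L.\end{cases}$$

Outside the episodes, set $\omega_t=\pi_t=0$. Note that $\sum_t(\omega_t-\omega_{t-1})^2=2n/L$.

Let $w_t=\omega_t\bar w$. Choose $H$ for which $y^*=(x^*,u^*)=y(1)$ is the minimizer on $\mathcal Y$, scaled so that $y^\top Hy\ge3|Cx+Eu|^2$. Let

$$c_t(y)=y^\top Hy-\pi_t|Cx+Eu|^2.$$

These costs are admissible for large $\sigma$.

Let $G_i$ be the sum of $g_t$ over episode $i$, and let $G_i'$ be its sum over positions $l\le L$. Summing (18) by parts shows that, for any policy,

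$$J=J_0-\sum_i(1+\zeta_i)G_i+\sum_i\zeta_iG_i'+\mathcal E. \tag{20}$$

Here $J_0$ does not depend on the policy, and

$$\mathcal E=\sum_t\big[\tilde y_t^\top H\tilde y_t-(\omega_t-\omega_{t-1})\psi^\top\tilde x_t\big]\ge-O(n/L).$$

The last inequality follows by minimizing each summand over $\tilde y_t$.

**C.** *The learner.* Every episode after the first follows $L$ zero disturbances. Since $\varepsilon\le L^{-2}$ and $\beta\le L^{-1}$, (3) gives

$$G_i\le2\varepsilon L+\frac{M\rho^L}{1-\rho}+\beta\lesssim\frac1L. \tag{21}$$

Moreover, $1+\zeta_i\in\{0,2\}$, and $G_i'$ is independent of $\zeta_i$. By (20), $\mathbb EJ\ge\mathbb EJ_0-O(n/L)$.

**D.** *The comparators.* Run $K_{1,j}$, and let $\chi^*$ be its joint equilibrium state under $\bar w$. The error $\chi_t-\omega_t\chi^*$ starts at zero and obeys a stable recursion driven by $-(\omega_{t+1}-\omega_t)\chi^*$. It is therefore $O(1/L)$ at all times and has total energy $O(n/L)$. In particular, $\mathcal E=O(n/L)$.

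The first bracket in (17) vanishes, because $|v(1)|=|r(1)|$. The second is $O(L^{-2})$, because $r_t=\omega_tr(1)+O(1/L)$. Furthermore,

$$\mathcal V_t=\omega_t^2\mathcal V^{(j)}+O(1/L),\qquad\mathcal V^{(j)}:=x^{*\top}P_*x^*+j|r(1)|^2 .$$

Summing (17) gives $G_i=O(1/L)$ and $G_i'=-\mathcal V^{(j)}+O(1/L)$. Hence

$$J(K_{1,j})=J_0-\mathcal V^{(j)}\sum_i\zeta_i+O(n/L).$$

By Khintchine's inequality, $\mathbb E|\sum_i\zeta_i|\ge\sqrt{n/3}$. Taking the better of the two comparators gives

$$\mathbb ER(T)\ge\tfrac12\big|\mathcal V^{(2)}-\mathcal V^{(1)}\big|\sqrt{n/3}-O(n/L). \tag{22}$$

The difference of the storage values is $|r(1)|^2>0$. The first term in (22) is of order $\sqrt{c'}L$, and the second is $O(c'L)$. A small constant $c'$ therefore gives $\mathbb ER(T)\gtrsim Z$. ∎

**Remark.** Apart from integrability, the proof uses safety only through (21). Suppose that a learner selects bounded gains $K_t$, and that every resulting time-varying closed loop has induced $\ell_2$ norm at most $\gamma$ and is exponentially stable with fixed constants. The state at the start of an episode is then exponentially small in $L$, and superposition gives (21). Such a learner also has regret $\Omega(T^{1/3})$. This covers the strongly stable, disturbance attenuating gain sequences of [1], if attenuation is required of the time-varying loop.

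## V. Illustrative Example

The polynomial lower bound needs neither changing costs nor dynamic comparators. Let $x=(x^1,x^2,x^3)$, where each block, as well as $u$ and $w$, lies in $\mathbb R^3$ with coordinates indexed by $l=0,1,2$. Consider

$$x^1_{t+1}=w_t,\qquad x^2_{t+1}=x^1_t,\qquad x^3_{t+1}=x^1_t+u_t,\qquad z_t=(x_t,u_t),$$

with $\gamma^2=21/8$ and the fixed cost

$$c(x,u)=|x^1|^2+|x^2|^2+\sum_{l=0}^2\big[(3-l)(x^3_l)^2+(9-l)u_l^2\big].$$

**Theorem 4.** *Take $k=0$, $\rho=1/2$, a sufficiently large $\kappa$, and any $M$. If $Z$ exceeds a constant, then every $(\varepsilon,\beta)$-safe policy for this plant has worst-case expected regret $\Omega(Z)$, even when $c$ is known in advance. For $\varepsilon=\beta=0$ and $M\ge M_0$, the minimax regret is $\Theta(T^{1/3})$.*

*Proof.* In this proof put $v_t=4u_t+2x_t^1$, so that

$$|u_t|^2+|x^3_{t+1}|^2=\tfrac18|v_t|^2+\tfrac12|x_t^1|^2. \tag{23}$$

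Let $U$ be the orthogonal projection onto the line spanned by $(1,1,1)$. Consider the following static gains, each of which has a nilpotent closed loop.

| Gain | Control law | Storage function |
|---|---|---|
| $K_0$ | $v=0$ | $\frac52\lvert x^1\rvert^2+\lvert x^2\rvert^2+\lvert x^3\rvert^2$ |
| $K_1$ | $v=x^1$ | $\gamma^2\lvert x^1\rvert^2+\lvert x^2\rvert^2+\lvert x^3\rvert^2$ |
| $K_2$ | $v=(I-U)x^1+Ux^2$ | $\gamma^2\lvert x^1\rvert^2+\lvert x^2\rvert^2+\lvert x^3\rvert^2+\frac18\lvert Ux^2\rvert^2$ |

By (23), $K_0$ satisfies Assumption 1 with $\delta=1/8$, and $K_1,K_2$ satisfy (2) with equality.

Take $\omega_t$ and $\pi_t\in\{0,1,2\}$ from the proof of Theorem 3. Let $w_t$ equal $\omega_t$ in coordinate $\pi_t$ and zero in the other coordinates. Define $G_i$ and $G_i'$ as before, with $g_t$ replaced by

$$\tilde g_t=\tfrac18\big(|v_{t+1}|^2-|w_t|^2\big).$$

Since $v_{t+1}$ depends on the disturbances only through $w_1,\dots,w_t$, the sum $G_i'$ is independent of $\zeta_i$. If episode $i$ is $[s,\tau]$, then (23) gives $G_i\le\sum_{t=s}^{\tau+2}g_t+\gamma^2/L^2$. Safety on $[s,\tau+2]$ therefore gives $G_i\le O(1/L)$, as in (21).

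Write $v=v_{t+1}$ and $w=w_t$. The combined cost of $u_{t+1}$ and $x^3_{t+2}$ is

$$\sum_l\Big[\tfrac34(v_l-w_l)^2-\tfrac l8(v_l^2-w_l^2)+\big(\tfrac94-\tfrac{5l}8\big)w_l^2\Big].$$

Since $w_l=0$ for $l\ne\pi_t$, this equals

$$-\pi_t\tilde g_t+\sum_l\Big(\tfrac34-\tfrac{l-\pi_t}8\Big)(v_l-w_l)^2$$

plus a term independent of the policy. The coefficients in the last sum lie in $[1/2,1]$. The costs of $x^1$ and $x^2$ do not depend on the policy. The remaining costs, those of $u_1$, $x_2^3$ and $u_T$, are nonnegative and vanish under $K_1$ and $K_2$.

Thus (20) holds with $\mathcal E\ge0$ for every policy, and with $\mathcal E\le\sum_t|v_{t+1}-w_t|^2$ for $K_1$ and $K_2$.

Under $K_1$, both $\mathcal E$ and $\tilde g_t$ vanish. Under $K_2$, we use that $Uw_t=\omega_t(1,1,1)/3$ whichever coordinate is active. This gives $\mathcal E\le n/L$ and $\tilde g_t=(\omega_{t-1}^2-\omega_t^2)/24$. Hence $G_i=0$ and $G_i'=-1/24$.

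So (22) holds with a storage difference of $1/24$, which proves the lower bound. Theorems 1 and 2 give the upper bound. ∎

The same plant shows why checking each gain separately is not enough. Apply the unit impulse $w_1=(1,1,1)/\sqrt3$, use $K_1$ through time $2$, and use $K_2$ afterwards. Both gains are valid, but the output energy is $22/8>\gamma^2$.

## VI. Conclusion

We determined the minimax regret of online linear-quadratic control under a windowed $\mathcal H_\infty$ constraint. For known, fully observed plants with positive definite weights, a strictly feasible gain level, and sufficiently large cost and comparator classes, it is

$$\Theta\big(\log T+\min\{T^{1/3},\varepsilon^{-1/2},\beta^{-1}\}\big).$$

In this setting, logarithmic regret is compatible with an exact gain bound measured from time one. It is incompatible with an exact bound that restarts after every quiet period.

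We do not treat the optimal gain level, output feedback or unknown dynamics. Our lower bounds use costs that differ from the safety output, and we make no claim of tightness when the two coincide. It also remains open whether the same rates can be attained in time polynomial in the dimensions.
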